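\documentclass[prl,aps,twocolumn,nofootinbib]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\bracket}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vecc}{vec}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Learning stabilizer states by non-adaptive transversal measurements, four copies at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell sampling is non-adaptive and acts on each qubit position separately, but it cannot see the signs of a stabilizer state. We ask how many copies such measurements must handle at a time in order to identify every $n$-qubit stabilizer state, signs included, from polynomially many copies. The answer is four. We give a four-copy algorithm using $O(n^2)$ copies in total, and prove that arbitrary three-copy measurements of this kind need $2^{\Omega(n)}$. If each position must be measured in a Clifford basis, then $\log_2 n-\log_2\log_2 n-O(1)$ copies at a time are necessary and sufficient.
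\end{abstract}

\maketitle

A stabilizer state $\ket{\psi}$ of $n$ qubits is described by $n$ commuting Pauli matrices and $n$ signs. Montanaro showed how to find both from $O(n)$ copies~\cite{montanaro17}. The Pauli matrices come from Bell sampling, which has two attractive features. It is \emph{transversal}: the $i$th qubit of one copy only ever meets the $i$th qubit of another. It is also \emph{non-adaptive}. However, Bell samples carry no information about the signs. These are found in a second stage, whose measurements depend on the results of the first. Can the whole state be learned by measurements that keep both features, and if so, on how many copies must they act?

To make this precise, call each of the $n$ qubit positions a \emph{site}. A \emph{$k$-copy scheme} runs in rounds. Each round takes at most $k$ fresh copies of $\ket{\psi}$, and each site applies a POVM with finitely many outcomes to its own qubits of these copies. The POVMs may vary between sites and rounds, and may be drawn using shared randomness, but they are all chosen before any outcome is seen. In particular, a site cannot use its outcomes from earlier rounds. Classical post-processing is unrestricted. The scheme \emph{learns stabilizer states} if it identifies every $n$-qubit stabilizer state with probability at least $2/3$.

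Known ideas give a 5-copy scheme. The sum of two Bell samples labels a uniformly random stabilizer of $\ket{\psi}$. Each site knows its own tensor factor of this stabilizer and can measure it on a fifth copy, which gives the sign. So $O(n)$ rounds suffice. This measurement is the six-copy stabilizer test of Gross, Nezami and Walter~\cite{gross21} with its last copy removed. We show that one more copy can be saved, and that no further saving is possible.

\begin{thm}
\label{thm:main}
(i) There is a 4-copy scheme which identifies any $n$-qubit stabilizer state from $60n^2$ copies, in polynomial time, with failure probability at most $2^{1-n}$.

(ii) Every 3-copy scheme which learns stabilizer states uses $2^{\Omega(n)}$ copies.
\end{thm}

The Bell basis has a third feature: it is a \emph{Clifford basis}, meaning the joint eigenbasis of a maximal set of commuting Pauli matrices. The four-qubit basis behind Theorem~\ref{thm:main}(i) is not, although each of its vectors is a stabilizer state. Insisting on Clifford bases makes the threshold grow with $n$.

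\begin{thm}
\label{thm:clifford}
Let $2\le k\le\log_2 n-4$. Among $k$-copy schemes in which every site measures in a Clifford basis, the least number $R$ of rounds needed to learn stabilizer states satisfies
\[ \Omega\big(n^{-1}e^{n/(48\cdot 2^k)}\big)\le R\le O\big(n^3e^{n/2^k}\big). \]
\end{thm}

Hence such schemes can succeed with polynomially many copies exactly when $k\ge\log_2 n-\log_2\log_2 n-O(1)$.

Recent work on stabilizer learning has considered other restrictions. Chang, Caro, Larocca and West showed that about $n$ copies are optimal for unrestricted measurements~\cite{chang26}. Bittel et al.\ achieved $O(n)$ copies with adaptive single-copy measurements~\cite{bittel26}. Arunachalam and Schatzki gave non-adaptive algorithms, in which the signs come from random stabilizer bases on whole copies~\cite{arunachalam26}. All of these use operations between sites.

Two works on site-by-site measurements are closer to ours. Li, Wang and Zheng showed that, in odd prime dimension, the signs of a state with known stabilizer group can be read off by measuring Pauli operators on at most three copies at each site~\cite{li26}. Their construction does not cover qubits. Gupta, He and O'Donnell proved an exponential lower bound for certifying certain states by non-adaptive single-qubit measurements~\cite{gupta25}. They bound the cross terms of a superposition by a product of local overlaps, and Lemma~\ref{lem:cat} below uses the same mechanism. The new difficulty for $k>1$ is that a measurement can protect some cross terms perfectly, as the Bell basis does.

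\subsection{Preliminaries}

For $(x,z)\in\F_2^2$ let $\sigma_{(x,z)}=i^{xz}X^xZ^z$. For $v\in\F_2^{2n}$, with $v_i=(x_i,z_i)$ at site $i$, let $\sigma_v=\bigotimes_i\sigma_{v_i}$. The matrices $\sigma_v$ and $\sigma_{v'}$ commute exactly when
\[ [v,v']:=\sum_i (x_iz'_i+z_ix'_i) \]
vanishes. Orthogonal complements refer to this form. A stabilizer state is given by a subspace $T=T^\perp$ of $\F_2^{2n}$ and by signs $\epsilon(v)$ with $\sigma_v\ket{\psi}=\epsilon(v)\ket{\psi}$ for $v\in T$. The signs on any spanning subset of $T$ determine the others.

Write $\vecc(M)=\sum_{u,w}M_{uw}\ket{u}\ket{w}$. Bell sampling measures $\ket{\psi}^{\otimes2}$ in the basis $\{2^{-n/2}\vecc(\sigma_r)\}$, and site $i$ sees $r_i$. We use the following result from~\cite{montanaro17}. Outcome $r$ has probability $2^{-n}|\bracket{\psi}{\sigma_r}{\psi^*}|^2$, where $\ket{\psi^*}$ is the complex conjugate, and for a stabilizer state $r$ is uniform on a coset of $T$. Consequently $2n+1$ samples determine $T$, except with probability $2^{-n}$.

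A Bell sample also defines a quadratic form. If $r_i=(a_i,b_i)$, put
\begin{equation}
\label{eq:form}
q_r(v)=\sum_i \big(x_iz_i+b_ix_i^2+a_iz_i^2\big).
\end{equation}
This makes sense over any field of characteristic 2, and
\begin{equation}
\label{eq:polar}
q_r(v+v')=q_r(v)+q_r(v')+[v,v'].
\end{equation}
For binary $v$ we have $q_r(v)=x\cdot z+[r,v]$.

\begin{lem}
\label{lem:form}
If $r$ is a possible Bell sample of the stabilizer state $\ket{\psi}$, then $q_r$ vanishes on $T$.
\end{lem}

\begin{proof}
Outcome $r$ has probability $2^{-n}$, so $\ket{\psi}$ equals $\sigma_r\ket{\psi^*}$ up to a phase. The transpose of $\sigma_v$ is $(-1)^{x\cdot z}\sigma_v$. So for $v\in T$,
\[ \epsilon(v)=\bracket{\psi^*}{\sigma_r\sigma_v\sigma_r}{\psi^*}=(-1)^{[r,v]+x\cdot z}\epsilon(v). \qedhere \]
\end{proof}

Finally, for $P\in\{X,Y,Z\}$ and a bit string $s$, let $P^s=\bigotimes_aP^{s_a}$.

\section{Measuring along lines}

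Both of our algorithms use the standard correspondence between lines over a finite field and mutually unbiased bases~\cite{wootters89,gibbons04}. Let $F$ be the field with $2^d$ elements. It has a basis $\beta_1,\dots,\beta_d$ over $\F_2$ with $\Tr(\beta_a\beta_c)=\delta_{ac}$, where $\Tr$ is the field trace~\cite{seroussi80}. Label the Pauli matrix $\sigma_{v^{(1)}}\otimes\dots\otimes\sigma_{v^{(d)}}$ on $d$ copies by $v=\sum_a\beta_av^{(a)}\in F^{2n}$. With $[\cdot,\cdot]$ extended $F$-bilinearly, two such matrices commute exactly when $\Tr[v,v']=0$. For a binary subspace $A$, let $A_F$ be its $F$-span. Then $v\in A_F$ means that every $v^{(a)}$ lies in $A$.

A \emph{line} is a one-dimensional subspace over $F$. Each of the $2^d+1$ lines in $F^2$ labels $2^d$ commuting Pauli matrices on the $d$ qubits of one site, and so defines a Clifford basis. A \emph{configuration} $\Lambda=\ell_1\oplus\dots\oplus\ell_n$ is a choice of line at each site. It satisfies $\Lambda=\Lambda^\perp$.

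Suppose that we measure $\ket{\psi}^{\otimes d}$ along $\Lambda$. For each $v\in\Lambda\cap T_F$, multiplying the outcomes at the sites gives $\prod_a\epsilon(v^{(a)})$. Let $u=\sum_av^{(a)}$. Since $\prod_a\sigma_{v^{(a)}}=\pm\sigma_u$ with a known sign, we obtain $\epsilon(u)$. We say that $\Lambda$ \emph{reveals} $u$. Once $T$ is known, a basis of the revealed vectors, with their signs, can be computed by linear algebra.

We need the revealed vectors to span $T$, that is, to escape every hyperplane $K\subset T$. Fix such a $K$. The space $Q=K_F^\perp/K_F$ has dimension 2 over $F$. Let $\lambda(\Lambda)$ be the image of $\Lambda\cap K_F^\perp$ in $Q$. This is the measurement that $\Lambda$ induces on the logical qubit of the code $K$.

\begin{lem}
\label{lem:lines}
(a) $\lambda(\Lambda)$ is a line in $Q$.

(b) If $\lambda(\Lambda)=T_F/K_F$, then $\Lambda$ reveals a vector outside $K$.

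(c) Fix the lines at all sites other than $j$. Then the map $\ell_j\mapsto\lambda(\Lambda)$ is either constant or a bijection onto the lines of $Q$.
\end{lem}

\begin{proof}
(a) We have $\Lambda\cap K_F^\perp=(\Lambda+K_F)^\perp$, which has dimension $1+\dim(\Lambda\cap K_F)$.

(b) Take $u\in T\setminus K$. Some $v\in\Lambda$ is congruent to $\beta_1u$ modulo $K_F$. Then $v\in T_F$ and $\sum_av^{(a)}\in u+K$.

(c) Let $A$ be the space of $v\in K_F^\perp$ with $v_i\in\ell_i$ for all $i\ne j$. If some $v\in A\setminus K_F$ has $v_j=0$, then its class spans $\lambda(\Lambda)$ for every $\ell_j$. Otherwise the class of $v\in A$ in $Q$ is a linear function $\phi(v_j)$, defined on a subspace $D\subseteq F^2$, and $\lambda(\Lambda)=\phi(\ell_j\cap D)$. By (a) this is nonzero for every $\ell_j$. So $D=F^2$ and $\phi$ is invertible.
\end{proof}

In the second case of (c) we call site $j$ \emph{pivotal}. A pivotal site can produce any logical measurement, including the one we want. To find a pivotal site, it is enough to have two configurations with \emph{different} values of $\lambda$, and to move from one to the other a site at a time.

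\section{Learning with four copies}

Take $d=2$ and $F=\{0,1,\omega,\omega^2\}$, with basis $\omega,\omega^2$. Three of the five lines measure both qubits in the eigenbasis of $X$, of $Y$, or of $Z$. The line $z=\omega x$ measures $X\otimes Z$ and $Z\otimes Y$, and the line $z=\omega^2x$ measures $Z\otimes X$ and $Y\otimes Z$. Write $\ell_Z$ for the line $x=0$.

The idea is to spend two copies on a Bell sample $r$, and to use it to choose a configuration for the other two. For $r_i=(a_i,b_i)$ define
\[
\ell(r_i)=\begin{cases}
\{x=0\} & \text{if } a_i=0,\\
\{z=0\} & \text{if } r_i=(1,0),\\
\{z=\omega x\} & \text{if } r_i=(1,1).
\end{cases}
\]
In each case the $i$th term of (\ref{eq:form}) vanishes on $\ell(r_i)$. The last case is the singlet outcome. Its term $x^2+xz+z^2$ has no nontrivial zero over $\F_2$, which is why we use two further copies and not one.

The scheme is stated as Algorithm~1. Steps (a) and (b) together measure each site in one orthonormal basis of four qubits, which depends only on $i$, $j$ and $\ell$. So this is a 4-copy scheme. It has $15n^2$ rounds and runs in polynomial time.

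\begin{figure}[h]
\fbox{\begin{minipage}{0.94\columnwidth}
\textbf{Algorithm 1 (Four-copy scheme).}
\begin{enumerate}
\item For each $j\in\{1,\dots,n\}$ and each of the five lines $\ell$, run $3n$ rounds in which every site $i$ does the following.
\begin{enumerate}
\item Measure its qubits of copies 1 and 2 in the Bell basis, obtaining $r_i$.
\item Measure its qubits of copies 3 and 4 along $\ell(r_i)$ if $i<j$, along $\ell$ if $i=j$, and along $\ell_Z$ if $i>j$.
\end{enumerate}
\item Compute $T$ as the span of the differences of the Bell samples.
\item Compute the vectors revealed in each round, with their signs. If they span $T$, output the state that they determine.
\end{enumerate}
\end{minipage}}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a hyperplane $K\subset T$. Let $p_{j,\ell}$ be the probability that a round with setting $(j,\ell)$ reveals a vector outside $K$. We claim that
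\begin{equation}
\label{eq:half}
\sum_{j,\ell}p_{j,\ell}\ge\frac12.
\end{equation}
For a Bell sample $r$ and $0\le j\le n$, let $\Lambda^j$ be the configuration with $\ell(r_i)$ at sites $i\le j$ and $\ell_Z$ elsewhere. The configuration $\Lambda^0$ does not depend on $r$ and is spanned by binary vectors. By Lemma~\ref{lem:lines}(a) with $d=1$, it contains a binary vector $w\in K^\perp\setminus K$, whose class spans $\lambda(\Lambda^0)$. If $w\in T$, then $p_{1,\ell_Z}=1$ by Lemma~\ref{lem:lines}(b), and (\ref{eq:half}) holds.

Suppose instead that $w\notin T=T^\perp$. Since $r$ is uniform on a coset of $T$, the bit $[r,w]$ is uniform. Hence $q_r(w)=1$ with probability $1/2$. Fix such an $r$. By Lemma~\ref{lem:form} and (\ref{eq:polar}), $q_r$ vanishes on $K_F$ and equals 1 on all of $w+K_F$. But $q_r$ vanishes on $\Lambda^n$, by the choice of $\ell(r_i)$. So $\Lambda^n$ does not meet $w+K_F$, and $\lambda(\Lambda^n)\ne\lambda(\Lambda^0)$.

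It follows that $\lambda(\Lambda^{j-1})\ne\lambda(\Lambda^j)$ for some $j$. These two configurations differ only at site $j$, which is therefore pivotal. By Lemma~\ref{lem:lines}(b) and (c), there is a line $\ell$ such that the setting $(j,\ell)$ reveals a vector outside $K$ when the Bell sample is $r$. The distribution of $r$ is the same for all settings, so (\ref{eq:half}) follows.

The rounds are independent. So all revealed vectors lie in $K$ with probability at most $\prod_{j,\ell}(1-p_{j,\ell})^{3n}\le e^{-3n/2}$. There are fewer than $2^n$ hyperplanes, so the revealed vectors fail to span $T$ with probability at most $2^ne^{-3n/2}\le2^{-n}$. Step 2 also fails with probability at most $2^{-n}$.
\end{proof}

\section{Three copies are not enough}

For the lower bounds we may assume that each round uses exactly $k$ copies and that all POVM elements have rank one, since surplus information can be discarded. A measurement at a site is then a list of vectors $\ket{e}$ with $\sum_e\ket{e}\bra{e}=I$.

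The hard states are cat states whose qubits are hidden in small codes. An \emph{encoder} is an isometry $W$ from one qubit to $b$ qubits, given by a Clifford circuit with ancillas in the state $\ket{0}$. Given measurements at its $b$ output sites and $x,y\in\{0,1\}^k$, let
\[ B(x,y)=\sum_{e}|\bracket{e}{W^{\otimes k}}{x}|\,|\bracket{e}{W^{\otimes k}}{y}|, \]
where $\ket{e}=\ket{e_1}\cdots\ket{e_b}$ ranges over the joint outcomes. By Cauchy--Schwarz, $B(x,y)\le1$.

\begin{lem}
\label{lem:cat}
Fix a class of rank-one measurements on $k$ qubits, and a random encoder $W$ with $b\le n/2$ outputs. Suppose that the following holds for every list of at least $n/2$ measurements from the class and all $x,y$ of opposite parity: if $b$ entries of the list are drawn uniformly without replacement and assigned to the outputs, then $\mathbb{E}\,B(x,y)\le1-\delta$. Then a scheme which uses this class and learns stabilizer states has at least $\frac13\,2^{1-k}e^{\delta\lfloor n/2b\rfloor}$ rounds.
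\end{lem}

\begin{proof}
Let $m=\lfloor n/2b\rfloor$. Choose $m$ disjoint ordered blocks of $b$ sites uniformly at random, and independent encoders $W_1,\dots,W_m$ distributed as $W$. Put the unused sites in the state $\ket{0}$ and the blocks in the state
\[ \ket{\psi_\pm}=\frac1{\sqrt2}\Big(\bigotimes_jW_j\ket{0}\pm\bigotimes_jW_j\ket{1}\Big). \]
This gives two orthogonal stabilizer states. On the blocks,
\[ \ket{\psi_\pm}^{\otimes k}=2^{-k/2}\sum_{x\in\{0,1\}^k}(\pm1)^{|x|}\bigotimes_jW_j^{\otimes k}\ket{x}. \]
Fix the measurements of one round. The outcome probabilities of the two states differ only through cross terms between $x$ and $y$ of opposite parity. So the total variation distance between the two distributions is at most
\[ 2^{-k}\sum_{|x|+|y|\text{ odd}}\ \prod_{j=1}^mB_j(x,y), \]
where $B_j$ refers to block $j$. Reveal the blocks and their encoders one at a time. At least $n/2$ sites always remain, so the conditional expectation of each $B_j(x,y)$ is at most $1-\delta$. The expected distance is therefore at most $2^{k-1}e^{-\delta m}$.

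The measurements are chosen independently of the pair $\ket{\psi_\pm}$, and given the measurements, the rounds are independent. So after $R$ rounds the expected distance between the two transcripts is at most $R\,2^{k-1}e^{-\delta m}$. For a scheme that learns, it is at least $1/3$ for every pair.
\end{proof}

Now let $k=3$. We must show that, whatever the measurement, some encoder lets it partly distinguish $x$ from $y$. Let $\mathcal{W}$ be the following finite family. It contains the single-qubit Clifford gates, up to phase. It also contains, for $U\in\{I,X,Y,Z\}$, $P\in\{X,Y,Z\}$ and $1\le t\le64$, the encoder
\begin{equation}
\label{eq:encoder}
\ket{s}\mapsto\frac1{\sqrt2}\sum_{u,w\in\{0,1\}}(UP^s)_{uw}\ket{u}\ket{w}^{\otimes t}.
\end{equation}
This prepares one of two Bell states and applies a repetition code to the second qubit.

Call a unit vector $\ket{\alpha}\in(\C^2)^{\otimes3}$ \emph{blind} to $(x,y)$ if
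\[ \big|\bra{\alpha}^{\otimes b}W^{\otimes3}\ket{x}\big|=\big|\bra{\alpha}^{\otimes b}W^{\otimes3}\ket{y}\big| \]
for every $W\in\mathcal{W}$, where $b$ is the number of outputs of $W$.

\begin{lem}
\label{lem:blind}
For all $x,y\in\{0,1\}^3$ of opposite parity there is an operator $O$ with $\tr O\ne0$ such that $\bracket{\alpha}{O}{\alpha}=0$ whenever $\ket{\alpha}$ is blind to $(x,y)$.
\end{lem}

\begin{proof}
Let $\ket{\alpha}$ be blind, and write $M_s=U^{\otimes3}P^s$. We first show that, for all $U$ and $P$:
\begin{enumerate}
\item[(A)] If the three qubits of $\ket{\alpha}$ are measured in the eigenbasis of $P$, with either labelling of that basis by $\{0,1\}$, then $x$ and $y$ are equally likely.
\item[(B)] $|\bracket{\alpha}{M_x}{\alpha^*}|=|\bracket{\alpha}{M_y}{\alpha^*}|$.
\item[(C)] $|\bracket{\alpha}{M_x}{\alpha}|=|\bracket{\alpha}{M_y}{\alpha}|$.
\end{enumerate}
The single-qubit gates give (A), and (\ref{eq:encoder}) with $t=1$ gives (B). For general $t$, (\ref{eq:encoder}) shows that
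\[ \sum_{w,w'\in\{0,1\}^3}\bracket{\alpha}{M_s}{w}\,\overline{\bracket{\alpha}{M_s}{w'}}\,\big(\overline{\alpha_w}\alpha_{w'}\big)^t \]
takes the same value for $s=x$ and $s=y$. By interpolation, some polynomial of degree at most 64 with zero constant term maps each of the 64 numbers $\overline{\alpha_w}\alpha_{w'}$ to its complex conjugate. The corresponding linear combination of these sums is $|\bracket{\alpha}{M_s}{\alpha}|^2$, which gives (C).

Conditions (A)--(C) are unchanged if we exchange $x$ and $y$ or complement both, and we may also permute the three qubits. So we can assume that $x=000$, or that $x=110$ and $y\in\{100,001\}$. Below, $\ev{\cdot}$ denotes expectation in $\ket{\alpha}$, $P_a$ is $P$ on qubit $a$, and $S_{ac}$ swaps qubits $a$ and $c$.

If $x=000$, then (C) with $U=I$ makes $\ket{\alpha}$ an eigenvector of both $X^y$ and $Z^y$. These anticommute, since $|y|$ is odd. So no vector is blind, and $O=I$ works.

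Let $x=110$, and let $c$ be the position of the 1 in $y$. Use (B) with $U=Y$. The matrix $Y$ is antisymmetric, and the three matrices $YP$ form a basis of the symmetric $2\times2$ matrices. So $M_x$ is antisymmetric and the left side of (B) is zero. Hence $\bracket{\alpha}{N\otimes Y\otimes Y}{\alpha^*}=0$ for every symmetric $N$ acting on qubit $c$. Write $\ket{\alpha^*}=\ket{0}_c\ket{\xi_0}+\ket{1}_c\ket{\xi_1}$. Taking $N$ of rank one gives $\xi^{\mathsf T}(Y\otimes Y)\xi=0$ for every $\xi$ in the span of $\xi_0$ and $\xi_1$. This expression is $-2$ times the determinant of $\xi$ viewed as a $2\times2$ matrix, so every such $\xi$ is a product vector. If two nonzero product vectors have a product sum, they share a tensor factor. Therefore one of the two qubits other than $c$ is unentangled in $\ket{\alpha}$.

\emph{Case $y=100$.} Qubit 2 or qubit 3 is unentangled. Suppose it is qubit 3, and pick $P$ with $\ev{P_3}\ne0$. Then (C) with $U=P$ reads $|\ev{P_3}|=|\ev{P_2}\ev{P_3}|$, so $|\ev{P_2}|=1$. Thus qubit 2 is unentangled in either case. Now pick $P$ with $\ev{P_2}\ne0$. In the eigenbasis of $P$, the outcome of qubit 2 is biased and independent of the other two. By (A), qubits 1 and 3 therefore never give the outcomes $1,0$. Using the other labelling, they never give $0,1$. So $S_{13}\ket{\alpha}=\ket{\alpha}$.

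\emph{Case $y=001$.} Qubit 1 or qubit 2 is unentangled, and by symmetry we take it to be qubit 1. Then (C) with $U=I$ reads $|\ev{P_1}\ev{P_2}|=|\ev{P_3}|$. Qubits 2 and 3 are jointly pure, so their Bloch vectors have equal length. Hence $\sum_P(1-\ev{P_1}^2)\ev{P_2}^2=0$, and
\begin{equation}
\label{eq:bloch}
\ev{P_2}=\ev{P_3}=0\quad\text{whenever }|\ev{P_1}|<1.
\end{equation}
Pick $P$ with $\nu:=|\ev{P_1}|>0$. Work in its eigenbasis, labelled so that 0 is the likelier outcome for qubit 1. By (A), the outcome distribution $\pi$ of qubits 2 and 3 satisfies
\[ (1-\nu)\pi(10)=(1+\nu)\pi(01). \]
If $\nu<1$, then (\ref{eq:bloch}) gives $\pi(10)=\pi(01)$. So both vanish, and $S_{23}\ket{\alpha}=\ket{\alpha}$. If $\nu=1$, then $\pi(01)=0$ and
\[ \ket{\alpha}=\ket{0}\big(f\ket{00}+g\ket{10}+h\ket{11}\big). \]
Applying (\ref{eq:bloch}) to the other two Pauli matrices shows that the reduced states of qubits 2 and 3 are diagonal, so $fg=gh=0$. Either $g=0$ and $S_{23}$ fixes $\ket{\alpha}$, or $\ket{\alpha}\propto\ket{010}$ and $S_{13}$ fixes $\ket{\alpha}$.

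In both cases every blind vector is fixed by $S_{13}$ or by $S_{23}$. So $O=(I-S_{13})(I-S_{23})$ has $\bracket{\alpha}{O}{\alpha}=0$, while $\tr O=8-4-4+2=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathcal{M}$ be the set of probability measures $\mu$ on unit vectors of $\C^8$ with $\int\ket{\alpha}\bra{\alpha}\,d\mu=I/8$. It is convex and weakly compact. A rank-one measurement corresponds to the element of $\mathcal{M}$ giving weight $\|e\|^2/8$ to $e/\|e\|$.

Fix $x,y$ of opposite parity. For $W\in\mathcal{W}$ with $b$ outputs, let $A_s=|\bra{\alpha_1}\cdots\bra{\alpha_b}W^{\otimes3}\ket{s}|$ and
\[ B_W(\mu)=8^b\!\int\! A_xA_y\,d\mu^{\otimes b}=1-\frac{8^b}{2}\!\int\!(A_x-A_y)^2d\mu^{\otimes b}. \]
With $O$ from Lemma~\ref{lem:blind}, we have $\int\bracket{\alpha}{O}{\alpha}\,d\mu\ne0$. So the support of $\mu$ contains a vector $\alpha$ which is not blind. For some $W$, the continuous function $(A_x-A_y)^2$ is then positive at $(\alpha,\dots,\alpha)$, a point in the support of $\mu^{\otimes b}$. Thus the average of $B_W(\mu)$ over $W\in\mathcal{W}$ is less than 1. This average is continuous in $\mu$, and there are finitely many pairs $(x,y)$. By compactness it is at most $1-2\delta$ for an absolute constant $\delta>0$.

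Pad each encoder to 65 outputs with qubits in the state $\ket{0}$, which does not change $B(x,y)$. Choose $W$ uniformly from $\mathcal{W}$, and take any list of at least $n/2$ measurements. If the 65 entries are drawn with replacement, then by multilinearity $\mathbb{E}\,B(x,y)=\mathbb{E}_WB_W(\bar\mu)\le1-2\delta$, where $\bar\mu\in\mathcal{M}$ is the mean of the list. Drawing without replacement changes the expectation by $O(1/n)$. So Lemma~\ref{lem:cat} applies with this $\delta$ for all large $n$.
\end{proof}

\section{Clifford bases}

\begin{proof}[Proof of Theorem~\ref{thm:clifford}]
\emph{Lower bound.} A Clifford basis on $k$ qubits is labelled by a subspace $L=L^\perp$ of $\F_2^{2k}$. We apply Lemma~\ref{lem:cat} with $b=2$ and the encoder $\ket{s}\mapsto\vecc(P^s)/\sqrt2$, where $P$ is uniform in $\{X,Y,Z\}$.

Let $c=x\oplus y$, which has odd weight. Call $v\in\F_2^{2k}$ \emph{useful} if $\sigma_v$ anticommutes with $X^c$ or $Z^c$. It then anticommutes with $P^c$ for two of the three choices of $P$. Every $L$ contains a useful vector. Otherwise the labels of $X^c$ and $Z^c$ would both lie in $L^\perp=L$, although these matrices anticommute. The vectors that are not useful form a subspace, so $L$ contains at least $2^{k-1}$ useful vectors.

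Take a list $L_1,\dots,L_N$ with $N\ge n/2\ge8\cdot2^k$, and let $N_v$ be the number of entries containing $v$. By Cauchy--Schwarz,
\[ \sum_{v\text{ useful}}N_v^2\ge\frac{(N2^{k-1})^2}{4^k}=\frac{N^2}4. \]
The sum counts triples $(i,j,v)$ with $v\in L_i\cap L_j$ useful. Those with $i=j$ number at most $N2^k\le N^2/8$, and each pair $i\ne j$ contributes at most $2^k$. So two random distinct entries share a useful vector with probability at least $2^{-k}/8$.

Suppose that they share $v$, and that $\sigma_v$ anticommutes with $P^c$. The outcomes at the two sites determine the value of $\sigma_v\otimes\sigma_v$. The vectors $\vecc(P^x)$ and $\vecc(P^y)$ are eigenvectors of this observable with opposite eigenvalues, so $B(x,y)=0$. Hence Lemma~\ref{lem:cat} applies with $\delta=2^{-k}/12$. Since $2^k\le n$, this gives the stated bound.

\emph{Upper bound.} Spend $2n+1$ rounds on Bell sampling to find $T$. In each other round take $d=k$, and let the sites measure along independent uniformly random lines. Fix a hyperplane $K\subset T$.

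The function $\lambda$ is not constant. Indeed, for any $u\in K^\perp\setminus K$, choosing lines with $u_i\in\ell_i$ makes $\lambda(\Lambda)$ the span of the class of $u$, and there are three such spans. So for any line $\lambda_0$ of $Q$, the set of configurations with $\lambda(\Lambda)\ne\lambda_0$ is nonempty. By Lemma~\ref{lem:lines}(c), if we start in this set and vary one site, at least $2^k$ of the $2^k+1$ choices stay in it. Induction on the number of sites, as in the Schwartz--Zippel lemma, shows that the set has density at least $(1+2^{-k})^{-n}\ge e^{-n/2^k}$.

Two independent random configurations therefore have different values of $\lambda$ with probability at least $e^{-n/2^k}$. Move from one to the other a site at a time. Every intermediate configuration is uniformly distributed. So some fixed site $j$ is pivotal with probability at least $e^{-n/2^k}/n$ over the lines at the other sites. By Lemma~\ref{lem:lines}, a round reveals a vector outside $K$ with probability at least
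\[ p=\frac{e^{-n/2^k}}{n(2^k+1)}. \]
After $\lceil2n/p\rceil=O(n^3e^{n/2^k})$ rounds, a union bound over $K$ shows that the revealed vectors span $T$ except with probability $2^{-n}$.
\end{proof}

Theorem~\ref{thm:main} locates the threshold at four copies, but it does not determine the best total number of copies there. The lower bound from Holevo's theorem is $\Omega(n)$~\cite{montanaro17}, which the 5-copy scheme attains. We do not know whether a 4-copy scheme can attain it too. The constant in the exponent of Theorem~\ref{thm:main}(ii) comes from compactness, and we have not estimated it.

\end{document}
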